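# The optimal convergence factor and the cost of large penalties in augmented Lagrangians for quadratic programming with equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the best worst-case convergence factor of deterministic methods for strictly convex quadratic programming with equality constraints, when work is counted in evaluations of the gradient of the augmented Lagrangian and of the feasibility error. Arithmetic is exact and the dimensions are unrestricted. Suppose that the eigenvalues of the Hessian and the singular values of the constraint matrix lie in given intervals with endpoint ratios $\kappa>1$ and $\chi\ge1$. Then the factor is $(\omega-1)/(\omega+1)$, where $\omega$ is the larger root of $\omega^2-(1+\chi)\sqrt\kappa\,\omega+\chi=0$. A Chebyshev iteration with an explicit finite penalty attains it.

We compare this limit with the adaptive precision algorithm of Dostál, Friedlander and Santos, run with warm-started conjugate gradients. As the initial penalty $\rho_0$ grows, the worst-case factor of that algorithm tends to the optimal one if $\chi=1$ and to $1$ if $\chi>1$. In the second case the work per digit grows like $\ln\rho_0$, and we find the constant.

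**AMS classification:** Primary 90C20; Secondary 65K05, 65F10, 90C60

**Key words and phrases:** Quadratic programming, augmented Lagrangians, adaptive precision control, lower complexity bounds, conjugate gradients

## 1 Introduction

We study the least amount of work needed to solve

$$
\text{minimize}\quad h(x)=\tfrac12x^TBx-c^Tx\qquad\text{subject to}\quad Dx=d, \tag{1.1}
$$

where the symmetric matrix $B\in\mathbb R^{p\times p}$ and the matrix $D\in\mathbb R^{m\times p}$ are available only through products with vectors. We fix $0<\lambda<\Lambda$ and $0<\sigma_1\le\sigma_2$ and assume

$$
\lambda I\preceq B\preceq\Lambda I,\qquad \sigma_1^2I\preceq DD^T\preceq\sigma_2^2I. \tag{1.2}
$$

Put $\kappa=\Lambda/\lambda$ and $\chi=\sigma_2/\sigma_1$. Thus $\chi=1$ means that the constraints are orthonormal up to a common scale.

The multiplier method of Hestenes [7] and Powell [15] alternates updates of $\mu$ with minimizations in $x$ of

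$$
L(x,\mu,\rho)=h(x)+\mu^T(Dx-d)+\frac\rho2\|Dx-d\|^2,
$$

whose gradient is

$$
g(x,\mu,\rho)=Bx-c+D^T\big(\mu+\rho(Dx-d)\big). \tag{1.3}
$$

Dostál, Friedlander and Santos [6], using a criterion related to one of Hager, stop each minimization as soon as $\|g\|\le M\|Dx-d\|$. They prove that an outer iteration then multiplies the error in $\mu$ by $O(1/\rho)$. They also observe experimentally that the number of conjugate gradient steps is insensitive to $\rho$, and attribute this to the gap in the spectrum of $B+\rho D^TD$. This leads them to suggest large penalties and orthonormalized constraints. We ask how far the resulting method is from the best possible one.

For a single auxiliary problem the effect of the gap is understood. Dostál [4] gave conjugate gradient estimates independent of $\rho$ for orthonormal constraints. Kelner et al. [8] showed that two spectral intervals of fixed relative widths cost a factor logarithmic in their separation. Their lower bound does not cover the multiplier method, which changes the auxiliary problem and uses $D$ separately. The later analysis in [5] bounds the number of outer iterations of a modified algorithm independently of the conditioning of $D$.

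For (1.1) itself, the order of the complexity is known. Salim et al. [16], building on [17], proved that order $\chi\sqrt\kappa\ln(1/\varepsilon)$ products with $D$ and $D^T$ are necessary for linear span methods. They also proved that this order suffices, even for smooth strongly convex costs. Related bounds and algorithms appear in [9, 13, 18]. The upper and lower bounds of [16] differ by a constant factor, so they do not determine the best rate of linear convergence. Ozaslan et al. [14] synthesize single-loop methods and list the fundamental limits of such methods as a problem for future work.

Our unit of work is the one spent in a conjugate gradient step of the algorithm of [6]. In an **evaluation**, a method

1. chooses $x$ and receives $Bx$ and $Dx$;
2. then chooses $y$ and receives $D^Ty$.

One evaluation yields both $Dx-d$ and (1.3), for any $\mu$ and $\rho$. A **method** is any deterministic rule that chooses these vectors, and an output, from $p,m,c,d$, the four bounds in (1.2) and the previous answers. No span condition is imposed.

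Let $\omega$ be the larger root of the following equation, and define $q$ by

$$
\omega^2-(1+\chi)\sqrt\kappa\,\omega+\chi=0,\qquad q=\frac{\omega-1}{\omega+1}. \tag{1.4}
$$

In Section 2 we prove that no method has a worst-case factor per evaluation smaller than $q$. In Section 3 we attain $q$ with the penalty $\Lambda/(\sigma_1\sigma_2)$. In Section 4 we analyze the total work of the algorithm of [6] with warm-started conjugate gradients and large penalties. For $\chi=1$ its factor tends to $q$. For every $\chi>1$ it loses a factor of order $\ln\rho_0$ in work, and neither another stopping criterion nor another warm-started Krylov solver removes this loss. Section 5 discusses the scope of these results.

We use the following notation.

- $(\widehat x,\widehat\mu)$ is the Kuhn-Tucker pair of (1.1), and $\Delta(x,\mu)=(\|x-\widehat x\|^2+\|\mu-\widehat\mu\|^2)^{1/2}$.
- $\mathcal P$ is the class of problems, of all dimensions, that satisfy (1.2) and $\Delta(0,0)\le1$.
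- $q_B=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $q_D=(\chi-1)/(\chi+1)$.
- $C$ denotes positive constants that depend only on $\lambda,\Lambda,\sigma_1,\sigma_2$ and, in Section 4, on $M$.
- $u=1/\omega$ and $v=\chi/\omega$.

The quadratic in (1.4) is negative at $\chi$, so $0<u\le v<1$. Equation (1.4) gives

$$
1+uv=\sqrt\kappa\,(u+v),\qquad \lambda(1-u^2)(1-v^2)=(\Lambda-\lambda)(u+v)^2. \tag{1.5}
$$

In particular, $q=\sqrt{q_B}$ when $\chi=1$.

We also need two classical facts [1]. Let $0<t_1<t_2$ and $\nu=(\sqrt{t_2}-\sqrt{t_1})/(\sqrt{t_2}+\sqrt{t_1})$. The Chebyshev polynomial of degree $j$ for $[t_1,t_2]$, always normalized to equal $1$ at zero, has its roots in that interval and modulus at most $2\nu^j$ on it. Moreover, every real polynomial $f$ of degree at most $j$ satisfies

$$
\max_{[t_1,t_2]}|f|\ge\nu^j|f(0)|. \tag{1.6}
$$

## 2 Lower Bound for Matrix-Free Methods

**Theorem 2.1.** *For every method and every $N\ge0$ there is a problem in $\mathcal P$ with $p=6N+5$, $m=4N+2$, $d=0$ and $\|\widehat x\|\ge(1+\lambda\Lambda/\sigma_1^2)^{-1/2}$ such that the point $x$ returned after $N$ evaluations satisfies*

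$$
\|x-\widehat x\|\ge\frac{q^{N+1}}{\sqrt2}\,\|\widehat x\|. \tag{2.1}
$$

The proof uses a chain of variables along which information travels slowly, hidden by a rotation. Both devices are classical [11, 12], and chains for constrained problems appear in [13, 17, 18]. To obtain the exact factor we let both $B$ and $D$ couple neighbouring links, with opposite signs.

Let $n=2N+1$. For vectors indexed by $0,\dots,n$, define $P,Q\in\mathbb R^{n\times(n+1)}$ by

$$
(Pa)_j=\tfrac12(a_{j-1}+a_j),\qquad (Qa)_j=\tfrac12(a_{j-1}-a_j),\qquad j=1,\dots,n.
$$

Then $PP^T+QQ^T=I$. Put

$$
D=[\,\sigma_1P,\ \sigma_2Q\,],\qquad W=[\,P,\ -Q\,],\qquad B=\lambda I+(\Lambda-\lambda)W^TW. \tag{2.2}
$$

Since $WW^T=I$ and $DD^T=\sigma_1^2PP^T+\sigma_2^2QQ^T$, these matrices satisfy (1.2). A primal vector consists of two blocks, and we call its two entries of index $j$ its *layer* $j$.

**Lemma 2.2.** *There is a vector $c$ supported on layer $0$ such that the problem with data (2.2) and $d=0$ satisfies $\widehat x\ne0$ and $\|\widehat\mu\|\le\sqrt{\lambda\Lambda}\,\|\widehat x\|/\sigma_1$, and the part of $\widehat x$ in layers $N+1,\dots,n$ has norm at least $q^{N+1}\|\widehat x\|/\sqrt2$.*

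**Proof:** Define $\tau>0$ by $\tanh\tau=u$, so that $q=e^{-2\tau}$. Set

$$
a_j=\sinh\big((2n+1-2j)\tau\big),\qquad b_j=\cosh\big((2n+1-2j)\tau\big),\qquad j=0,\dots,n,
$$

and $s_j=\sinh((2n+2-2j)\tau)$ for $j=1,\dots,n$. The addition formulas give

$$
Pa=(\cosh\tau)s,\qquad Qb=(\sinh\tau)s.
$$

Because the expression for $s_j$ vanishes at $j=n+1$, they also give

$$
(P^Ts)_j=(\cosh\tau)a_j,\qquad (Q^Ts)_j=-(\sinh\tau)b_j,\qquad j=1,\dots,n. \tag{2.3}
$$

Take

$$
\widehat x=(va,\,-b),\qquad \widehat\mu=-\frac{\sqrt{\lambda\Lambda}}{\sigma_1\cosh\tau}\,s.
$$

Then $D\widehat x=\sigma_1(v-\chi u)(\cosh\tau)s=0$ and $W\widehat x=(u+v)(\cosh\tau)s$. On layers $1,\dots,n$, equations (2.3) and (1.5) and the identity $\cosh^2\tau=1/(1-u^2)$ yield

$$
B\widehat x=\lambda(va,-b)+\lambda\frac{1-v^2}{u+v}(a,ub)=\lambda\frac{1+uv}{u+v}(a,-vb)=\sqrt{\lambda\Lambda}\,(a,-vb).
$$

On the same layers $D^Ts=\sigma_1(\cosh\tau)(a,-vb)$. Hence $c=B\widehat x+D^T\widehat\mu$ is supported on layer $0$, and $(\widehat x,\widehat\mu)$ is the Kuhn-Tucker pair for this $c$. The bound on $\widehat\mu$ follows from $0\le s_j\le b_{j-1}$.

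The squared norm of the last $k$ layers of $\widehat x$ is

$$
F(k)=\frac{(1+v^2)\sinh(4k\tau)}{4\sinh(2\tau)}+\frac{(1-v^2)k}{2}.
$$

Both terms are nonnegative, so $F(2k)\le2\cosh(4k\tau)F(k)\le2q^{-2k}F(k)$. For $k=N+1$ we have $F(2k)=\|\widehat x\|^2$, which proves the last assertion. $\square$

**Proof of Theorem 2.1:** Scale $c$ in Lemma 2.2 so that $\Delta(0,0)=1$. This gives the stated bound on $\|\widehat x\|$. Append $2N+1$ spare variables and $2N+1$ spare constraints, with diagonal blocks $\lambda I$ in $B$ and $\sigma_1I$ in $D$, and with zero right-hand sides. The Kuhn-Tucker pair is extended by zeros.

Let $X_{j,i}$ be spanned by layers $0,\dots,j$ and the first $i$ spare primal coordinates. Let $Y_{j,i}$ be spanned by the dual coordinates $1,\dots,j$ and the first $i$ spare dual coordinates. Row $j$ of $D$ and of $W$ involves only layers $j-1$ and $j$, so

$$
BX_{j,i}\subset X_{j+1,i},\qquad DX_{j,i}\subset Y_{j+1,i},\qquad D^TY_{j,i}\subset X_{j,i}. \tag{2.4}
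$$

We present to the method the data $UBU^T$, $VDU^T$, $Uc$ and $0$, where the orthogonal matrices $U$ and $V$ are constructed during the run. After $j$ evaluations, $U$ will have been defined as an isometry on $X_{j,2j}$ and $V$ as an isometry on $Y_{j,2j}$. Initially we fix $U$ on $X_{0,0}$, which determines $Uc$.

Suppose that the method next chooses $x$. Map the next spare primal coordinate vector to the normalized component of $x$ orthogonal to the current range of $U$. If that component is zero, use any unit vector orthogonal to the range. Now $x\in UX_{j,2j+1}$. Extend $U$ isometrically to $X_{j+1,2j+2}$ and $V$ to $Y_{j+1,2j+1}$. By (2.4), the first two answers are determined, whatever extensions are made later.

When the method chooses $y$, use the next spare dual coordinate in the same way to obtain $y\in VY_{j+1,2j+2}$. By (2.4), the third answer is determined too.

After $N$ evaluations, use the last spare primal coordinate to place the output $x$ in $UX_{N,2N+1}$, and complete $U$ and $V$. The resulting problem belongs to $\mathcal P$ and is consistent with all the answers. Since $U^Tx$ vanishes on layers $N+1,\dots,n$, Lemma 2.2 gives (2.1). $\square$

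## 3 Algorithm with Optimal Convergence Factor

The following algorithm applies Chebyshev acceleration to simultaneous descent in $x$ and ascent in $\mu$. We denote by $T_k$ the usual Chebyshev polynomials on $[-1,1]$.

**Algorithm 3.1.** Set

$$
\rho=\frac{\Lambda}{\sigma_1\sigma_2},\qquad z_-=\frac{\sqrt{\lambda\Lambda}}{\omega},\qquad z_+=\omega\sqrt{\lambda\Lambda},\qquad \xi=\frac{z_++z_-}{z_+-z_-}.
$$

Let $w^0=(x^0,\mu^0)=0$ and $k=0$.

*Step 1.* {Evaluation.} Compute $f^k=Dx^k-d$ and $r^k=g(x^k,\mu^k,\rho)$.

*Step 2.* {Current output.}

$$
\widetilde x^k=x^k-\lambda^{-1}r^k,\qquad \widetilde\mu^k=\mu^k+\rho f^k.
$$

*Step 3.* {Update $w=(x,\mu)$.} Let $\overline w^k=w^k-\frac{2}{z_-+z_+}(r^k,\,-\lambda\rho f^k)$. If $k=0$, set $w^1=\overline w^0$. Otherwise set

$$
w^{k+1}=w^{k-1}+\frac{2\xi T_k(\xi)}{T_{k+1}(\xi)}\,(\overline w^k-w^{k-1}).
$$

*Step 4.* Increase $k$ by one and go to Step 1.

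**Theorem 3.2.** *Assume (1.2), and let $E=\big(\widehat x^T(B-\lambda I)\widehat x+\rho^{-1}\|\widehat\mu+\rho d\|^2\big)^{1/2}$. After $k+1$ evaluations, Algorithm 3.1 satisfies*

$$
\|\widetilde x^k-\widehat x\|\le\frac{2\sqrt{z_+}}{\lambda}\,E\,q^k,\qquad \|\widetilde\mu^k-\widehat\mu\|\le2\sqrt\rho\,E\,q^k. \tag{3.1}
$$

For the proof, put $S=(B-\lambda I)^{1/2}$ and

$$
K=\begin{pmatrix}B+\rho D^TD&D^T\\-\lambda\rho D&0\end{pmatrix},\quad
Z=\begin{pmatrix}S&0\\ \sqrt\rho\,D&\rho^{-1/2}I\end{pmatrix},\quad
H=\begin{pmatrix}B&\sqrt\rho\,SD^T\\ \sqrt\rho\,DS&\rho DD^T\end{pmatrix}.
$$

Multiplication of the blocks shows that

$$
ZK=HZ. \tag{3.2}
$$

Saddle point matrices with a negated constraint row and real spectrum were studied by Benzi and Simoncini [2] and by Liesen and Parlett [10], and $Z^TZ$ is a symmetrizing form of the kind used there. The point of our choice of parameters is that the spectral interval matches Theorem 2.1 exactly.

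**Lemma 3.3.** *The spectrum of $H$ lies in $[z_-,z_+]$.*

**Proof:** By (1.5), $\lambda/\sqrt{\lambda\Lambda}=(u+v)/(1+uv)$, and $\Lambda/\sqrt{\lambda\Lambda}$ is its reciprocal. Substitution gives $z_-<\lambda<\Lambda<z_+$ and

$$
\theta_+:=\frac{z_+-\Lambda}{z_+-\lambda}=v\sqrt\kappa\in(0,1),\qquad
\theta_-:=\frac{z_--\Lambda}{z_--\lambda}=\frac{\sqrt\kappa}{v}>1.
$$

Since $\rho\sigma_2^2=\Lambda\chi$ and $\rho\sigma_1^2=\Lambda/\chi$, it follows that

$$
\lambda+\frac{\Lambda-\lambda}{1-\theta_\pm}=z_\pm,\qquad \frac{\rho\sigma_2^2}{\theta_+}=z_+,\qquad \frac{\rho\sigma_1^2}{\theta_-}=z_-. \tag{3.3}
$$

The quadratic form of $H$ at $(y,\eta)$ is

$$
\lambda\|y\|^2+\|Sy+\sqrt\rho\,D^T\eta\|^2. \tag{3.4}
$$

For $y_1=Sy$ and $y_2=\sqrt\rho\,D^T\eta$ we use the identity

$$
\frac{\|y_1\|^2}{1-\theta}+\frac{\|y_2\|^2}{\theta}-\|y_1+y_2\|^2=\frac{\|\theta y_1-(1-\theta)y_2\|^2}{\theta(1-\theta)}.
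$$

Its right-hand side is nonnegative for $\theta=\theta_+$ and nonpositive for $\theta=\theta_-$. Moreover,

$$
\|y_1\|^2\le(\Lambda-\lambda)\|y\|^2,\qquad \rho\sigma_1^2\|\eta\|^2\le\|y_2\|^2\le\rho\sigma_2^2\|\eta\|^2.
$$

As $1-\theta_+>0>1-\theta_-$, the relations (3.3) place (3.4) between $z_-(\|y\|^2+\|\eta\|^2)$ and $z_+(\|y\|^2+\|\eta\|^2)$. $\square$

**Proof of Theorem 3.2:** Let $\widehat w=(\widehat x,\widehat\mu)$. Then $(r^k,-\lambda\rho f^k)=K(w^k-\widehat w)$. The three-term recurrence of the $T_k$ gives $w^k-\widehat w=-\pi_k(K)\widehat w$, where $\pi_k$ is the Chebyshev polynomial for $[z_-,z_+]$. Since $z_+/z_-=\omega^2$, we have $|\pi_k|\le2q^k$ on that interval.

Put $(y,\eta)=Z(w^k-\widehat w)$. By (3.2) and Lemma 3.3,

$$
\|(y,\eta)\|=\|\pi_k(H)Z\widehat w\|\le2q^k\|Z\widehat w\|=2q^kE.
$$

Step 2 gives

$$
\widetilde x^k-\widehat x=-\lambda^{-1}(Sy+\sqrt\rho\,D^T\eta),\qquad \widetilde\mu^k-\widehat\mu=\sqrt\rho\,\eta.
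$$

Now (3.4) and Lemma 3.3 imply (3.1). The argument does not require $Z$ to be invertible. $\square$

**Corollary 3.4.** *The smallest error $\Delta$ that a method can guarantee on $\mathcal P$ after $N$ evaluations lies between $C^{-1}q^N$ and $Cq^N$. Consequently, the least number of evaluations that guarantees $\Delta\le\varepsilon$ is*

$$
\frac{\ln(1/\varepsilon)}{\ln(1/q)}+O(1)\qquad(\varepsilon\to0),
$$

*where the bound on the last term depends only on $\lambda,\Lambda,\sigma_1,\sigma_2$.*

**Proof:** On $\mathcal P$ we have $E\le C$, because $d=D\widehat x$. Apply Theorems 2.1 and 3.2. $\square$

For large $\kappa$, the leading term is approximately $\frac12(1+\chi)\sqrt\kappa\,\ln(1/\varepsilon)$.

## 4 Adaptive Precision Control with Large Penalties

We now consider the algorithm of [6], with the inner solver and the starting points specified.

**Algorithm 4.1.** Choose $M,\eta_0,\rho_0>0$, $0<\alpha<1$ and $\beta>1$. Let $x^{-1}=0$, $\mu^0=0$ and $k=0$.

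*Step 1.* {Inner loop.} Apply conjugate gradients to $L(\cdot,\mu^k,\rho_k)$, starting at $x^{k-1}$. Let $x^k$ be the first iterate, possibly the starting point, at which

$$
\|g(x,\mu^k,\rho_k)\|\le M\|Dx-d\|. \tag{4.1}
$$

*Step 2.* {Update the multiplier.} Set $\mu^{k+1}=\mu^k+\rho_k(Dx^k-d)$.

*Step 3.* {Update the parameters.} If $\|Dx^k-d\|\le\eta_k$, set $(\rho_{k+1},\eta_{k+1})=(\rho_k,\alpha\eta_k)$. Otherwise set $(\rho_{k+1},\eta_{k+1})=(\beta\rho_k,\eta_k)$.

*Step 4.* Increase $k$ by one and go to Step 1.

An inner loop with $n$ steps uses $n+1$ evaluations, including all tests (4.1). The *current pair* consists of the latest inner iterate and the latest multiplier. Let $e_N(\rho_0)$ be the supremum over $\mathcal P$ of its error $\Delta$ after $N$ evaluations. The worst-case factor of the algorithm is

$$
\Theta(\rho_0)=\limsup_{N\to\infty}e_N(\rho_0)^{1/N}.
$$

**Theorem 4.2.** *Fix $M,\eta_0,\alpha,\beta$ and the bounds in (1.2), and let $\rho_0\to\infty$.*

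*(i) If $\chi=1$, then $\Theta(\rho_0)$ tends to the optimal factor $q=\sqrt{q_B}$.*

*(ii) If $\chi>1$, then*

$$
\ln\frac1{\Theta(\rho_0)}=(1+o(1))\,\frac{\ln(1/q_B)\,\ln(1/q_D)}{\ln\rho_0}. \tag{4.2}
$$

We prepare the proof with four lemmas. The first three give the upper bounds on $\Theta$. In them $\rho$ is assumed to exceed a sufficiently large constant $C$, and $A=B+\rho D^TD$. Part (i) of the next lemma is essentially the outer estimate of [6].

**Lemma 4.3.** *Let $r=g(x,\mu,\rho)$, $f=Dx-d$ and $\widetilde\mu=\mu+\rho f$.*

*(i) If $\|r\|\le M\|f\|$, then $\|f\|\le2\|\mu-\widehat\mu\|/\rho$ and $\Delta(x,\widetilde\mu)\le C\|\mu-\widehat\mu\|/\rho$.*

*(ii) If $\|r\|>M\|f\|$, then $\|\mu-\widehat\mu\|\le C\rho\|r\|$.*

**Proof:** We have $B(x-\widehat x)+D^T(\widetilde\mu-\widehat\mu)=r$ and $D(x-\widehat x)=f$. Block elimination, with $DB^{-1}D^T\succeq(\sigma_1^2/\Lambda)I$, gives

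$$
\Delta(x,\widetilde\mu)\le C(\|r\|+\|f\|).
$$

In case (i), $\Delta(x,\widetilde\mu)\le C\|f\|$, and therefore

$$
\rho\|f\|=\|\widetilde\mu-\mu\|\le C\|f\|+\|\mu-\widehat\mu\|.
$$

Both assertions follow for large $\rho$. In case (ii), $\|\mu-\widehat\mu\|\le\Delta(x,\widetilde\mu)+\rho\|f\|\le C\rho\|r\|$. $\square$

The next lemma adapts standard constructions for two spectral intervals [1, 4, 8]. We need the bound with the weight $t$, because a multiplier update makes the next initial gradient larger by a factor of order $\rho$.

**Lemma 4.4.** *There is an integer $\ell\ge2$, depending only on $\rho$ and the bounds in (1.2), with the following property. For every $j\ge0$ there is a polynomial $\varphi$ of degree less than $\ell(j+1)$ such that $\varphi(0)=1$ and*

$$
|t\varphi(t)|\le2\Lambda q_B^j\quad\text{on the spectrum of }A. \tag{4.3}
$$

*If $\chi=1$, then $\ell=2$. If $\chi>1$, then $\ell=(1+o(1))\ln\rho/\ln(1/q_D)$.*

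**Proof:** By Weyl's inequalities, the spectrum of $A$ lies in the union of

$$
I_1=[\lambda,\Lambda],\qquad I_2=[\lambda+\rho\sigma_1^2,\ \Lambda+\rho\sigma_2^2].
$$

We may assume $\rho\sigma_1^2\ge\Lambda$. Let $\pi_j$ be the Chebyshev polynomial of degree $j$ for $I_1$.

If $\chi=1$, put $s=\lambda+\Lambda+\rho\sigma_1^2$, so that $I_2=s-I_1$. The quadratic $\psi(t)=t(s-t)/(s-\lambda)$ maps both intervals into $I_1$. Take $\varphi(t)=(1-t/s)\pi_j(\psi(t))$. Its degree is $2j+1$, and $|t\varphi(t)|\le\psi(t)\,|\pi_j(\psi(t))|\le2\Lambda q_B^j$ on both intervals.

If $\chi>1$, let $\psi$ be the Chebyshev polynomial for $I_2$ of the least degree, denoted by $\ell-1$, for which

$$
\max_{I_2}|\psi|\le\frac{q_B\lambda}{\Lambda+\rho\sigma_2^2}.
$$

The endpoint ratio of $I_2$ tends to $\chi^2$, which gives the stated asymptotics of $\ell$. Take $\varphi=\pi_j\psi^{j+1}$, of degree $\ell(j+1)-1$. On $I_1$ we have $|\psi|\le1$, and (4.3) follows. On $I_2$ we have $|\pi_j(t)|\le(t/\lambda)^j$, so $|t\varphi(t)|\le\lambda q_B^{j+1}$. $\square$

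**Lemma 4.5.** *Let $\gamma=\ln(1/q_B)/\ell$. Let $x_0,x_1,\dots$ be the conjugate gradient iterates for $L(\cdot,\mu,\rho)$, and suppose that the test (4.1) fails at $x_0,\dots,x_{n-1}$, where $n\ge0$. Then*

$$
\Delta(x_n,\mu)\le C\rho\sqrt{n+1}\;e^{-\gamma(n+1)}\,\Delta(x_0,\mu). \tag{4.4}
$$

**Proof:** Write $\Delta_0=\Delta(x_0,\mu)$ and $r_i=g(x_i,\mu,\rho)$. Then

$$
r_0=A(x_0-\widehat x)+D^T(\mu-\widehat\mu). \tag{4.5}
$$

The minimizer of $L(\cdot,\mu,\rho)$ is $\widehat x-A^{-1}D^T(\mu-\widehat\mu)$. Optimality of conjugate gradients in the $A$-norm therefore gives

$$
\|x_n-\widehat x\|\le\lambda^{-1}\big(\|\varphi(A)r_0\|+\sigma_2\|\mu-\widehat\mu\|\big) \tag{4.6}
$$

for every $\varphi$ of degree at most $n$ with $\varphi(0)=1$.

If $n<\ell$, take $\varphi=1$. Since $\|r_0\|\le C\rho\Delta_0$ and $e^{-\gamma(n+1)}\ge q_B$, inequality (4.4) follows.

If $n\ge\ell$, take $\varphi$ from Lemma 4.4 with $j=\lfloor n/\ell\rfloor-1\ge(n+1)/\ell-2$. Its degree is less than $n$. By (4.3) and (4.5),

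$$
\|\varphi(A)r_0\|\le Ce^{-\gamma(n+1)}\Delta_0. \tag{4.7}
$$

The gradients $r_0,\dots,r_{n-1}$ are nonzero and mutually orthogonal. Each $r_i$ is obtained from $r_0$ by a polynomial in $A$ of degree exactly $i$ that equals $1$ at zero. Hence $\varphi(A)r_0=\sum_{i<n}a_ir_i$ with $\sum a_i=1$. As $\sum a_i^2\ge1/n$, we obtain

$$
\min_{i<n}\|r_i\|\le\sqrt n\,\|\varphi(A)r_0\|.
$$

This is the known relation between Galerkin and minimal residual iterations [3]. Lemma 4.3(ii) now gives $\|\mu-\widehat\mu\|\le C\rho\sqrt n\,e^{-\gamma(n+1)}\Delta_0$. Together with (4.6) and (4.7), this proves (4.4). $\square$

The lower bound holds for a wider family of algorithms. A *Krylov multiplier method* starts at $(0,0)$ and alternates inner loops with the update in Step 2 of Algorithm 4.1. The $i$-th iterate of its $k$-th inner loop must belong to

$$
x^{k-1}+\operatorname{span}\{r,A_kr,\dots,A_k^{i-1}r\},\qquad A_k=B+\rho_kD^TD,\quad r=g(x^{k-1},\mu^k,\rho_k).
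$$

The choice of these iterates, the stopping criterion and the penalties $\rho_k\ge\rho_0$ are arbitrary. They may even depend on complete knowledge of the problem.

**Lemma 4.6.** *Let $\chi>1$ and $R=\Lambda\ln^2\rho_0$, with $\rho_0$ so large that $\ln\rho_0>1$ and $\Gamma=\rho_0\sigma_1^2/R-1>1$. Put*

$$
\theta=\frac{\ln(1/q_B)}{\ln\Gamma},\qquad \delta=\theta\ln\frac1{q_D}-(1+\theta)\ln\Big(1-\frac\Lambda R\Big).
$$

*For each $N$ there is a problem in $\mathcal P$ with $p=3N+3$ and $m=2N+2$ on which every Krylov multiplier method, after at most $N$ inner steps in total, has a current pair with*

$$
\Delta\ge\frac{e^{-\delta N}}{4(N+1)}. \tag{4.8}
$$

**Proof:** The idea is that a multiplier update has determinant one, so that the determinant of the error propagation records only the inner polynomials.

Let $n=N+1$. Let $t_1,\dots,t_n$ and $s_1,\dots,s_n$ be the roots of the Chebyshev polynomials of degree $n$ for $I_1=[\lambda,\Lambda]$ and $J=[\sigma_1^2,\sigma_2^2]$, respectively. Form the direct sum of the following scalar problems, for $i=1,\dots,n$:

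- an unconstrained problem with $B=t_i$ and $\widehat x=(3n)^{-1/2}$;
- a problem with $B=\lambda$, $D=\sqrt{s_i}$ and $(\widehat x,\widehat\mu)=(3n)^{-1/2}(1,0)$;
- a problem with $B=\lambda$, $D=\sqrt{s_i}$ and $(\widehat x,\widehat\mu)=(3n)^{-1/2}(0,1)$.

The vectors $c$ and $d$ are determined by these solutions, and $\Delta(0,0)=1$.

Each inner loop, including a last unfinished one, subtracts $\psi_k(A_k)r$ from $x$ for some real polynomial $\psi_k$. The degrees of the polynomials $\varphi_k(t)=1-t\psi_k(t)$ sum to at most $N$. Define

$$
\Phi(t)=\prod_k\varphi_k(t),\qquad \Psi(s)=\prod_k\varphi_k(\lambda+\rho_ks).
$$

The error in the $i$-th unconstrained problem is multiplied by $\Phi(t_i)$. In both constrained problems of index $i$, an inner loop and a multiplier update act on the error by the matrices

$$
\begin{pmatrix}\varphi_k(\lambda+\rho_ks_i)&-\sqrt{s_i}\,\psi_k(\lambda+\rho_ks_i)\\0&1\end{pmatrix},\qquad
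\begin{pmatrix}1&0\\ \rho_k\sqrt{s_i}&1\end{pmatrix}.
$$

Their accumulated product $G_i$ has determinant $\Psi(s_i)$. The two problems together contribute $\|G_i\|_F^2/(3n)$ to $\Delta^2$, and $\|G_i\|_F^2\ge2|\det G_i|$. Thus

$$
3n\Delta^2\ge\sum_i\Phi(t_i)^2+2\sum_i|\Psi(s_i)|.
$$

By discrete orthogonality, each of the $n$ Chebyshev coefficients of a polynomial $f$ of degree less than $n$ is at most $(2/n)\sum_i|f(t_i)|$ in modulus. Hence $\max_{I_1}|f|\le2\sum_i|f(t_i)|$, and likewise on $J$. Using the Cauchy-Schwarz inequality for $\Phi$, we get

$$
\max_{I_1}|\Phi|\le4n\Delta,\qquad \max_J|\Psi|\le(4n\Delta)^2. \tag{4.9}
$$

Factor all the $\varphi_k$ into terms $1-t/\zeta$. Call a root $\zeta$ small if $|\zeta|\le R$ and large otherwise. Let $j$ be the total number of small roots, counted with multiplicity. Conjugate roots belong to the same group, so the product over either group is a real polynomial.

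In $\Phi$, each factor with a large root has modulus at least $1-\Lambda/R$ on $I_1$. Applying (1.6) to the product of the other factors gives

$$
\max_{I_1}|\Phi|\ge q_B^j(1-\Lambda/R)^N. \tag{4.10}
$$

In $\Psi$, each factor with a small root has modulus at least $\Gamma$ on $J$. The product of the other factors has degree at most $N$ and modulus at least $(1-\Lambda/R)^N$ at $s=0$. Hence (1.6) gives

$$
\max_J|\Psi|\ge\Gamma^jq_D^N(1-\Lambda/R)^N. \tag{4.11}
$$

Multiply (4.10) by the $\theta$-th power of (4.11). Since $q_B\Gamma^\theta=1$, the number $j$ drops out, and (4.9) yields $(4n\Delta)^{1+2\theta}\ge e^{-\delta N}$. This implies (4.8). $\square$

**Proof of Theorem 4.2:** Let $\rho=\rho_0$ be large. As long as the penalty is unchanged, Lemma 4.3(i) gives

$$
\|Dx^k-d\|\le\frac2\rho\Big(\frac C\rho\Big)^k\le\eta_0\alpha^k.
$$

By induction, the penalty is never increased on any problem of $\mathcal P$.

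Consider a completed outer iteration that uses $\nu$ evaluations. By Lemmas 4.3(i) and 4.5, it multiplies the error of the current pair by at most

$$
\min\{\,C/\rho,\ C\sqrt\nu\,e^{-\gamma\nu}\,\}. \tag{4.12}
$$

Fix $\varepsilon\in(0,1)$. We use $\sqrt\nu\le(\varepsilon\gamma)^{-1/2}e^{\varepsilon\gamma\nu}$, and bound the minimum by the geometric mean with weights $\varepsilon$ and $1-\varepsilon$. Then (4.12) is at most

$$
C\rho^{-\varepsilon}(\varepsilon\gamma)^{-(1-\varepsilon)/2}\,e^{-(1-\varepsilon)^2\gamma\nu}.
$$

Since $1/\gamma=O(\ln\rho)$, the coefficient of the exponential is at most $1$ for all sufficiently large $\rho$.

By Lemma 4.5, an unfinished inner loop obeys the same exponential bound with a coefficient $C\rho(\varepsilon\gamma)^{-1/2}$. This coefficient occurs only once. Therefore

$$
e_N(\rho_0)\le C\rho_0(\varepsilon\gamma)^{-1/2}e^{-(1-\varepsilon)^2\gamma N},\qquad \ln\frac1{\Theta(\rho_0)}\ge(1-\varepsilon)^2\gamma. \tag{4.13}
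$$

If $\chi=1$, then $\gamma=\frac12\ln(1/q_B)=\ln(1/q)$, while Theorem 2.1 gives $\Theta(\rho_0)\ge q$. As $\varepsilon$ is arbitrary, (i) follows.

If $\chi>1$, Lemma 4.6 gives $\ln(1/\Theta(\rho_0))\le\delta$. We have $\ln\Gamma=(1+o(1))\ln\rho_0$ and $\Lambda/R=1/\ln^2\rho_0$. Hence both $\delta$ and, by Lemma 4.4, $\gamma$ equal

$$
(1+o(1))\,\frac{\ln(1/q_B)\ln(1/q_D)}{\ln\rho_0}.
$$

Together with (4.13), this proves (ii). $\square$

## 5 Conclusions

The number $q$ in (1.4) is the exact limit for deterministic methods whose work is counted in evaluations, and the penalty $\Lambda/(\sigma_1\sigma_2)$ suffices to reach it. With orthonormal constraints, the algorithm of [6] with warm-started conjugate gradients approaches this limit as the penalty grows, although it uses no spectral bounds. For every fixed $\chi>1$, its worst-case work per digit instead grows like $\ln\rho_0$. Thus the orthonormalization suggested in [6] decides whether large penalties are asymptotically optimal or arbitrarily far from optimal.

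In both examples $m$ is proportional to $N$, and unconstrained variables can be appended to make $m/p$ as small as desired. The condition $m\ll p$ alone therefore does not improve the bounds. There is no conflict with estimates for a fixed small $m$, where conjugate gradients can remove the $m$ large eigenvalues individually.

The value of $q$ depends on the unit of work. A step that multiplies by $B$ and then applies $D$ and $D^T$ to the result, as in projected conjugate gradients, counts here as two evaluations. Theorem 2.1 bounds the factor per such step from below by $q^2$. This is sharp for $\chi=1$, and we do not claim sharpness for $\chi>1$. We have not treated randomized methods or rounding errors, and the exact factor of Algorithm 4.1 at moderate penalties remains to be determined.

## References

[1] O. Axelsson, *Iterative Solution Methods*, Cambridge University Press, Cambridge (1994).

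[2] M. Benzi, V. Simoncini, On the eigenvalues of a class of saddle point matrices, *Numerische Mathematik* **103** (2006) 173-196.

[3] J. Cullum, A. Greenbaum, Relations between Galerkin and norm-minimizing iterative methods for solving linear systems, *SIAM Journal on Matrix Analysis and Applications* **17** (1996) 223-247.

[4] Z. Dostál, On preconditioning and penalized matrices, *Numerical Linear Algebra with Applications* **6** (1999) 109-114.

[5] Z. Dostál, Semi-monotonic inexact augmented Lagrangians for quadratic programming with equality constraints, *Optimization Methods and Software* **20** (2005) 715-727.

[6] Z. Dostál, A. Friedlander, S. A. Santos, Augmented Lagrangians with adaptive precision control for quadratic programming with equality constraints, *Computational Optimization and Applications* **14** (1999) 37-53.

[7] M. R. Hestenes, Multiplier and gradient methods, *JOTA* **4** (1969) 303-320.

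[8] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, H. Yuan, Big-step-little-step: efficient gradient methods for objectives with multiple scales, arXiv:2111.03137 (2021).

[9] M. Li, P. Grigas, Direct spectral acceleration of first-order methods for saddle point problems with bilinear coupling, arXiv:2602.23727 (2026).

[10] J. Liesen, B. N. Parlett, On nonsymmetric saddle point matrices that allow conjugate gradient iterations, *Numerische Mathematik* **108** (2008) 605-624.

[11] A. S. Nemirovsky, Information-based complexity of linear operator equations, *Journal of Complexity* **8** (1992) 153-175.

[12] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston (2004).

[13] Y. Ouyang, Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, *Mathematical Programming* **185** (2021) 1-35.

[14] I. K. Ozaslan, W. Wu, J. Chen, T. T. Georgiou, M. R. Jovanović, Automated algorithm design for convex optimization problems with linear equality constraints, arXiv:2509.20746 (2025).

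[15] M. J. D. Powell, A method for nonlinear constraints in minimization problems, in *Optimization*, ed. R. Fletcher, Academic Press, New York (1969) 283-298.

[16] A. Salim, L. Condat, D. Kovalev, P. Richtárik, An optimal algorithm for strongly convex minimization under affine constraints, *Proceedings of AISTATS* (2022), arXiv:2102.11079.

[17] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié, Optimal algorithms for smooth and strongly convex distributed optimization in networks, *Proceedings of ICML* (2017).

[18] D. Yarmoshik, N. T. Nguyen, A. Rogozin, A. Gasnikov, Decentralized optimization with mixed affine constraints, arXiv:2602.04479 (2026).
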